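# Detecting Low Pass Graph Signals beyond the Number of Clusters: A Superpolynomial Sampling Bound for Dense Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far blind detection of low pass graph signals can be extended. The detectors of Zhang, He and Wai take the cutoff frequency to be the number $K$ of clusters in the graph. We show that raising the cutoff, even by one, has a superpolynomial cost. Our setting is an unweighted stochastic block model on $N$ nodes with constant edge probabilities, whose adjacency matrix is the shift operator. The task is to tell an ideal low pass filter from the filter that passes the next frequency in place of its last one. At cutoff $K$, $O(N)$ Gaussian samples suffice at a constant noise level. At any fixed cutoff above $K$, every detector errs with probability bounded away from zero, as long as the number of samples divided by the noise variance is at most $\exp(N^{1/200})$. This holds even if the clusters and all degrees are revealed. The proof constructs edge switchings that keep the passband eigenspace fixed while another eigenvalue moves across the cutoff.

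## I. Introduction

Many methods of graph signal processing (GSP) model data on a network as the output of a low pass graph filter [4]. The model is easy to test when the graph is known [5]. In graph learning and blind community detection, however, it has to be tested without the graph.

Zhang, He and Wai [1], following [2], showed that such a *blind* test is possible when the cutoff equals the number $K$ of clusters. The passband eigenvectors then have a visible pattern: they are positive for $K=1$, and nearly constant on clusters for $K\ge2$. The resulting sample bounds are polynomial in the graph size and the inverse eigengaps of the signal covariance. For $K=1$ they cover the adjacency matrix. For $K\geq2$ they are stated for the normalized Laplacian, under an assumption on its bulk eigenvectors. Partial observations are treated in [3].

The definition of a low pass filter allows any cutoff, so it is natural to ask whether a better detector can remove this restriction. Consider an Erdős–Rényi graph and cutoff two. A detector must decide whether the data span the first and second eigenvectors, or the first and third. The second and third eigenvectors both look like noise, but this does not settle the question. An unweighted graph is a discrete object, and more samples reveal more digits of all $N$ entries. A lower bound must exclude every test on those digits.

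Our contributions concern dense stochastic block models (SBMs) with the adjacency matrix as shift operator:

- We prove that at every fixed cutoff above $K$, consistent detection needs more than $\sigma^2\exp(N^{1/200})$ samples, where $\sigma^2$ is the noise variance. The two filters involved are ideal, and the detector has unlimited computing power. At cutoff $K$, the same problem needs only $O(N)$ Gaussian samples for constant $\sigma$.
- We show that the bound survives when an oracle reveals the clusters, the degrees, and the filter matrix and its passband frequencies up to stretched exponentially small noise. In particular, the leading eigenvectors of a random graph, known to this precision, do not reliably reveal the ranks of their eigenvalues.

We are not aware of an earlier lower bound for cutoffs above $K$. Eigenvector universality, e.g. [7], [8], describes projections and extreme entries of eigenvectors, and does not cover arbitrary tests on the whole vector at this precision. Weighted graphs that share their lowest eigenpairs are studied in [6], whereas our graphs must stay unweighted and typical.

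The proof borrows several ideas. These are the Kac–Rice change of variables [9], the least common denominator of Rudelson and Vershynin [10] and its use for eigenvectors [11], and discrete Bochner identities [12]. Two auxiliary steps follow the eigenvalue sticking argument of [13] and the moment method of [14].

Sec. II states the problem and Sec. III gives the results. Sec. IV describes the construction behind the lower bound. All proofs are in the appendix.

## II. Problem Statement

Fix integers $k\ge K\ge1$ and constants $p,r>0$ with $p+r<1$. Throughout, $c,C>0$ depend only on these four parameters, and $N$ is a large multiple of $K$.

**Definition 1.** In $\mathsf{SBM}(K,N,r,p)$, the nodes form $K$ clusters of equal size. The adjacency matrix $A$ is symmetric. Its entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with mean $p+r$ within a cluster and $r$ between clusters.

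Loops are allowed, in agreement with [1, Lemma 1]. Let the columns $z_1,\dots,z_K$ of $Z$ be the normalized cluster indicators, and let $\mathcal Z$ be their span. Then
$$A=Z\Omega Z^\top+W,\qquad \Omega=\tfrac NK(pI+r\mathbf 1\mathbf 1^\top),\qquad \mathbb EW=0 .$$
The graph frequencies are the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $A$, with eigenvectors $v_1,\dots,v_N$.

**Definition 2** ([1], [4]). A graph filter $h(A)$ is $k$ low pass if $\eta_k:=\max_{a>k}|h(\lambda_a)|/\min_{a\le k}|h(\lambda_a)|<1$.

Set $I_0=\{1,\dots,k\}$ and $I_1=\{1,\dots,k-1,k+1\}$, and define
$$\mathcal H_\iota=\sum_{a\in I_\iota}v_av_a^\top,\qquad \iota\in\{0,1\}.$$
For $k>K$, the eigenvalues $\lambda_k,\lambda_{k+1}$ are simple with probability $1-o(1)$ (Appendix A). Both matrices are then polynomials in $A$. The filter $\mathcal H_0$ has $\eta_k=0$, while $\mathcal H_1$ is not $k$ low pass. Any ties are broken by a fixed rule. We observe
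$$y_t=\mathcal H_\iota x_t+\zeta_t,\qquad t=1,\dots,M. \tag{1}$$
The excitations $x_t$ are i.i.d. with zero mean and identity covariance, and $\zeta_t\sim\mathcal N(0,\sigma^2I)$. These vectors are independent of each other and of $A$. The random delays of [1] have no effect here, since $\mathcal H_\iota^2=\mathcal H_\iota$.

**Problem 1.** Given (1) and all model parameters, but not $A$, decide between $\mathcal T_0:\iota=0$ and $\mathcal T_1:\iota=1$.

Let $\mathsf{err}_\iota$ be the probability of error under $\mathcal T_\iota$, taken over the graph and the signals. For the lower bound, we also grant the detector an *oracle*. It reveals the clusters and the number of neighbours of each node in each cluster. It also reveals the entries of $\mathcal H_\iota$ and the list $(\lambda_a)_{a\in I_\iota}$, each with independent Gaussian noise of variance $\exp(-N^{1/200})$.

## III. Finite-Sample Analysis

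**Case of $k=K$.** For comparison, we record the routine counterpart of [1] in the present model.

**Proposition 1.** *Let $k=K$ and let the excitation be Gaussian. If $M\ge C(1+\sigma^2)^2N$, a detector that knows neither the graph nor the clusters achieves $\mathsf{err}_0+\mathsf{err}_1\to0$.*

The proof is in Appendix G.

**Case of $k>K$.** The following is our main result.

**Theorem 1.** *Let $A\sim\mathsf{SBM}(K,N,r,p)$ and fix $k>K$. There is $c_\star=c_\star(K,k,p,r)>0$ such that the following holds for all large $N$. If $M\ge1$ and*
$$M/\sigma^2\le\exp(N^{1/200}),$$
*then every detector for Problem 1, with or without the oracle, satisfies $\mathsf{err}_0+\mathsf{err}_1\ge c_\star$.*

The proof is in Appendix F.

Under both hypotheses, the noiseless covariance has trace $k$ and eigengap $1$ at the cutoff. These quantities govern the sample bound of [1, Theorem 2], and here they are as favourable as possible. Theorem 1 thus shows that sharpness cannot make up for a cutoff above the number of clusters. The bound applies to any pair of filter classes containing $\mathcal H_0$ and $\mathcal H_1$.

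**Remark 1.** The two filters depend on the spectrum of the graph, as do the filter classes in [1, Theorem 2]. They are steep, but so is every filter with $\eta_k$ bounded away from one, because $\lambda_k-\lambda_{k+1}$ has order $N^{-1/6}$.

**Remark 2.** The theorem excludes consistent detection. It does not say that every detector is as poor as a coin toss, and our constant $c_\star$ is small. The exponent $1/200$ is not optimized.

## IV. Switching Edges without Changing the Passband

We modify the graph while holding an approximate invariant subspace and its eigenvalues fixed. The largest eigenvalue outside this subspace still moves. When it crosses the smallest passband eigenvalue, the hypothesis changes but the data do not. We must show that such crossings connect a positive fraction of *typical* graphs.

Let $k>K$, and let $\kappa=N^{-1}\sum_j\operatorname{Var}A_{ij}$, which does not depend on $i$. Set
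$$\tau=N^{1/200},\quad \varepsilon=e^{-\tau},\quad m=\lceil\tau\log N\rceil,\quad T=m^{12},\quad \delta=\frac{m^2T}{\sqrt N},\quad \omega=\frac{N^{1/6}}{\sqrt\kappa},\quad \ell=k+1 .$$
The bulk spectrum of $\omega A$ ends near $2N^{2/3}$, where its spacings have order one.

### A. Switchings

Draw a uniformly random $N\times k$ matrix $X$ with orthonormal columns, independently of $A$. Round its entries to $\varepsilon^2\mathbb Z$ to get $X^\circ$, and let $\mathcal X$ be the column span of $X^\circ$.

Take disjoint subsets $V_1,V_2$ of the first cluster, each with $n=m\lfloor N/(2Km)\rfloor$ nodes, and cut them into groups of $m$ nodes. A *block* is a pair of groups $U\subset V_1$, $U'\subset V_2$. The *signature* of a pattern $B\in\{0,1\}^{U\times U'}$ is
$$\big(BX^\circ_{U'},\ B^\top X^\circ_U,\ B\mathbf 1,\ B^\top\mathbf 1\big).$$
There are $2^{m^2}$ patterns and at most $e^{Cm\tau}$ signatures. For each block and each signature, independently draw a uniform maximum matching of the patterns with that signature. An unmatched pattern is its own partner.

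A *state* $\xi$ consists of $A$, $X$ and the matchings. We denote its law by $\mathsf P$. Replacing the pattern of $A$ in block $i$ by its partner gives a state $\xi^i$. These maps are commuting involutions. They preserve edge counts, and hence $\mathsf P$. We write $\xi^{ij}=(\xi^i)^j$ and $\Delta_if(\xi)=f(\xi^i)-f(\xi)$.

The symmetric matrices $E_i=\Delta_iA$ have disjoint supports and satisfy
$$E_iX^\circ=0,\qquad E_iZ=0,\qquad\|E_i\|_F^2\le2m^2. \tag{2}$$
A switching changes each $E_i$ at most by a sign. Define
$$\mathcal E(Y)=(\operatorname{tr}E_iY)_i,\qquad q_X(Y)=\mathbb E_{\mathsf P}\big[\|\mathcal E(Y)\|^2\mid X\big].$$
Then $\|\mathcal E(Y)\|^2\le2m^2\|Y\|_F^2$. Since a pattern and its partner have the same law, $q_X(Y)\le2\|Y\|_F^2$ for real symmetric $Y$.

### B. A Weighted Measure on States

Let $\theta_1\ge\dots\ge\theta_k=:\theta$ be the eigenvalues of the compression of $\omega A$ to $\mathcal X$. Let $\mu_1\ge\mu_2\ge\cdots$ be those of its compression to $\mathcal X^\perp$, with top unit eigenvector $u$. With a small constant $\rho$ fixed in Lemma 6, put
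$$g=\theta-\mu_1,\qquad\Theta=\sum_{b\ge2}(\theta-\mu_b)^{-2},\qquad\Upsilon=\rho^2\Theta+g^2/\rho^2 .$$
Write $P_{\mathcal X}$ for the projector onto $\mathcal X$. Let $\mathcal D$ be the set of states such that:

1. $\|(I-P_{\mathcal X})AP_{\mathcal X}\|_F\le\varepsilon$;
2. $|\theta-2N^{2/3}|\le T$, $\ \theta_K-\theta\ge N$, and $2\rho\le\theta_a-\theta\le T$ for $K<a<k$;
3. $\mu_2<\theta$ and $\Upsilon\le1/4$.

By (2), switchings preserve each $\theta_a$ and the first two conditions. The third condition gives $|g|\le\rho/2$ and $\theta-\mu_2\ge2\rho$. On $\mathcal D$, define
$$w=\prod_{a<k}\prod_{b\ge1}(\theta_a-\mu_b)\cdot\prod_{b\ge2}(\theta-\mu_b),\qquad d\pi=\mathbf 1_{\mathcal D}\,\frac{w}{\mathsf v}\,d\mathsf P .$$
Here $\mathsf v$ is the volume of the ball of radius $\omega\varepsilon$ in $\mathbb R^{k(N-k)}$, divided by the volume of the Grassmannian of $k$-planes. The weight $w$ is the Kac–Rice Jacobian without its factor $|g|$, so it does not vanish at a crossing.

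Set $\mathcal D_0=\mathcal D\cap\{g\ge N^{-3}\}$ and $\mathcal D_1=\mathcal D\cap\{g\le-N^{-3}\}$. These sets represent the two hypotheses.

**Lemma 1.** *For $\iota\in\{0,1\}$:*

*(a) On $\mathcal D_\iota$, $\|P_{\mathcal X}-\mathcal H_\iota\|_F\le\varepsilon N^4$, and the list $(\theta_a/\omega)_{a\le k}$ is entrywise within $2\varepsilon$ of $(\lambda_a)_{a\in I_\iota}$.*

*(b) For every $f\ge0$, $\int_{\mathcal D_\iota}|g|f(A)\,d\pi\le2\,\mathbb Ef(A)$.*

*(c) For every small fixed $s>0$ and large $N$, $\pi(s/5\le g\le3s/5,\ \Upsilon\le0.04)\ge cs$.*

### C. Regular States

Let $R(z)$ be the resolvent of the compression of $\omega A$ to $\mathcal X^\perp$, with eigenvalues $(z-\mu_b)^{-1}$, extended by zero on $\mathcal X$. Put $z_*=\theta+\mathrm iT$ and
$$\Gamma=\|\mathcal E(uu^\top)\|^2=\sum_i(u^\top E_iu)^2 .$$
Thus $\Gamma$ measures how far the switchings move $\mu_1$. Consider the property
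$$\big|\|\mathcal E(Y)\|^2-q_X(Y)\big|\le N^{-0.1}\quad\text{for all }Y\in\mathcal Y, \tag{3}$$
where $\mathcal Y$ consists of the real symmetric matrices with rank at most $T^2$, Frobenius norm at most $1$, and entries bounded by $T^2/N$. Switchings preserve (3). Set $\beta=\infty$ if (3) fails, and otherwise
$$\beta=\max\Big\{NT^{1/3}\max_j\|R(z_*)e_j\|^2,\ \ \frac{N^{2/3}}{T}\max_{j,l}|R_{jl}(z_*)|,\ \ \frac\alpha\Gamma\Big\}.$$
We call a quantity *negligible* if it is $O(N^{-B})$ for every fixed $B$.

**Lemma 2.** *For a sufficiently small constant $\alpha>0$, the mass $\pi\big((\mathcal D_0\cup\mathcal D_1)\cap\{\beta>1\}\big)$ is negligible.*

This is the arithmetic part of the proof. If the digits of $X$ encoded $u$, a switching that fixes $X$ could be forced to fix $\mu_1$ too. Lemma 2 excludes this.

Let $\mathcal G_t=\mathcal D\cap\{\Upsilon\le t,\ \beta\le8\}$. With $f$ ranging over $g$, $\Theta$ and $\log w$, put $d_i=\sum_f|\Delta_if|$ and $d_{ij}=\sum_f|\Delta_i\Delta_jf|$.

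**Lemma 3.** *At every $\xi\in\mathcal G_{0.2}$:*

*(a) All $\xi^i$ and $\xi^{ij}$ lie in $\mathcal D$. At these states, $g,\Theta,\log w$ change by $O(\delta)$, and $\beta$ changes by a factor $1+o(1)$.*

*(b) $\sum_id_i^2\le C\omega^2$, $\ \sum_{i\ne j}d_{ij}^2\le C\omega^4$, and $\sum_i(\Delta_ig)^2\ge c\omega^2$.*

*Moreover, $\pi(\mathcal G_{0.2})\le N^5$, and $\pi(\mathcal G_{0.2}\cap\{\beta>4\})$ is negligible.*

### D. Crossing the Cutoff

The last ingredient is an integration by parts formula whose score $\mathcal S$ is square integrable.

**Lemma 4.** *Let $0<t<t'\le0.2$ with $t'-t\ge(\log N)^{-2}$. There are functions $\mathcal S$ and $0\le b_i\le2$, supported on $\mathcal G_{t'}$, with $b_i\ge1/3$ on $\mathcal G_t\cap\{\beta\le4\}$, such that for every bounded $f$,*
$$\int f\mathcal S\,d\pi=-\frac1{2\omega^2}\int\sum_ib_i\,\Delta_if\,\Delta_ig\,d\pi,\qquad \int\mathcal S^2d\pi\le C\,\frac{\pi(\mathcal G_{t'})+1}{(t'-t)^2}. \tag{4}$$

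A detector gives a function $\psi$ of the state that is unchanged by switchings. If the detector were consistent, $\psi$ would jump from $0$ to $1$ at $g=0$. Appendix F shows that (4) forbids this jump.

## V. Conclusions

For dense SBMs with the adjacency shift operator, the number of clusters is the largest fixed cutoff at which Problem 1 can be solved consistently from polynomially many noisy samples. One additional frequency raises the cost from at most linear to at least stretched exponential. We have not determined the true cost above $K$, nor shown that it is finite. Sparse graphs, Laplacian shift operators and cutoffs below $K$ are left for future work.

## Appendix

### A. Useful Lemmas

Write $Y\prec Y'$ if $\Pr(|Y|>N^\epsilon Y')$ is negligible for every $\epsilon>0$. The matrix $\widetilde W=W/\sqrt{\kappa N}$ is a generalized Wigner matrix: its entries are $O(N^{-1/2})$, and their variances $s_{ij}\asymp1/N$ have unit row sums.

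Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\omega W-2N^{2/3}I$. Put $G_W=(z-\omega W)^{-1}$ and $G_A=(z-\omega A)^{-1}$. An *edge point of height $\eta$* is $z=2N^{2/3}+x+\mathrm i\eta$ with $|x|\le\eta$ and $1\le\eta\le N^{0.1}$. We use the following cases of published results.

- **(R1)** Rigidity [15, Thm. 2.2]. We have $\|W\|\le3\sqrt{\kappa N}$ except with negligible probability. Also, $\nu_b\prec1$ for fixed $b$, and $\#\{b:\nu_b\ge-x\}\prec x^{3/2}$ for $x\ge1$.
- **(R2)** Isotropic law [16, Thm. 2.12]. For deterministic unit vectors $x,y$, we have $N^{2/3}x^\top G_Wy-x^\top y\prec\eta^{1/2}N^{-1/3}$, simultaneously at all edge points.
- **(R3)** Fluctuation averaging [17, Thm. 4.6]. At an edge point of fixed height, put $\mathsf G=N^{2/3}G_W$ and $\mathsf m=N^{-1}\operatorname{tr}\mathsf G$. Then $\sum_js_{ij}(\mathsf G_{jj}-\mathsf m)\prec N^{-2/3}$.
- **(R4)** Edge universality [18, Thm. 2.7], [19]. For fixed $L$, $(\nu_1,\dots,\nu_L)$ has the same limit law $(a_1,\dots,a_L)$ as in the Gaussian orthogonal ensemble (GOE). Almost surely, $a_1>a_2>\cdots$.

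Since $\mathbb EA$ is positive semidefinite of rank $K$, interlacing gives
$$\nu_{K+b}\le\omega\lambda_{K+b}-2N^{2/3}\le\nu_b. \tag{5}$$

Fix a large constant $C_0$. An $\ell$-dimensional subspace $\mathcal V$ is *flat* if:

- every unit vector in $\mathcal V+\mathcal Z$ has entries bounded by $N^{-0.49}$;
- every unit vector $z\in\mathcal Z$ satisfies $C_0^{-1}\le\sqrt N\operatorname{dist}(z,\mathcal V)\le C_0$.

**Lemma 5.** *(a) At all edge points, $(G_A)_{jl}\prec N^{-2/3}$ and $\|G_Ae_j\|^2\prec N^{-1}\eta^{-1/2}$.*

*(b) For $K<b\le\ell$, $\|v_b\|_\infty\prec N^{-1/2}$ and $\|Z^\top v_b\|\prec N^{-1}$.*

*(c) Except with negligible probability, every $\ell$-dimensional subspace within $N^{-2}$ of $\operatorname{span}(v_1,\dots,v_\ell)$ is flat.*

*(d) For fixed $b$, $\omega\lambda_{K+b}-2N^{2/3}-\nu_b\to0$ in probability.*

*Proof.* Let $J=Z^\top G_WZ$. The Woodbury identity gives
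$$G_A=G_W+G_WZ\big((\omega\Omega)^{-1}-J\big)^{-1}Z^\top G_W,\qquad Z^\top G_AZ=(J^{-1}-\omega\Omega)^{-1}.$$
Since $\|(\omega\Omega)^{-1}\|\le CN^{-7/6}$, (R2) yields
$$(G_A)_{jl}-N^{-2/3}(I-ZZ^\top)_{jl}\prec\eta^{1/2}N^{-1},\qquad\|\operatorname{Im}Z^\top G_AZ\|\prec\eta^{1/2}N^{-2}.$$
Part (a) follows from $\|G_Ae_j\|^2=|\operatorname{Im}(G_A)_{jj}|/\eta$. For (b), use $(x^\top v_b)^2\le\eta|\operatorname{Im}x^\top G_Ax|$ at $z=\omega\lambda_b+\mathrm iN^\epsilon$. This is an edge point by (5) and (R1).

For (c), let $Q=I-ZZ^\top$ and $a\le K$. Then $\lambda_a\asymp N$ and $\lambda_aQv_a=QWv_a$. Hence $\|Qv_a\|\le CN^{-1/2}$, and the vectors $c_a=Z^\top v_a$ are orthonormal up to $o(1)$. Put
$$y_a=\frac{\lambda_aQv_a}{\sqrt{\kappa N}}=Q\widetilde WZc_a+O(N^{-1/2}),$$
with the error in Euclidean norm.

By Hoeffding's inequality, the entries of $WZ$ and $Z^\top WZ$ are $\prec1$, so $\|y_a\|_\infty\prec N^{-1/2}$. For a unit vector $z$ we have $\mathbb E\|\widetilde Wz\|^2=1$. Talagrand's convex concentration inequality then gives $Z^\top\widetilde W^2Z=I+o(1)$, except with negligible probability. For $b>K$, the identity $v_a^\top Qv_b=-c_a^\top Z^\top v_b$ and (b) give $y_a^\top v_b\prec N^{-1/2}$.

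Thus the vectors $z_a$, $y_a$ ($a\le K$) and $v_b$ ($K<b\le\ell$) are orthonormal up to $o(1)$, and their entries are $\prec N^{-1/2}$. They span $\mathcal Z+\operatorname{span}(v_1,\dots,v_\ell)$, which proves the first flatness condition. The second follows from $Zc_a=v_a-(\sqrt{\kappa N}/\lambda_a)y_a$, because the $y_a$ are nearly orthogonal to $v_1,\dots,v_\ell$. A perturbation of size $N^{-2}$ changes this basis by $O(N^{-3/2})$.

For (d), take a real $x$ within $N^{0.01}$ of $2N^{2/3}$ and at distance at least $N^{-0.01}$ from the spectrum of $\omega W$. With $z=x+\mathrm iN^{0.01}$, the spectral decomposition gives
$$\|J(x)-J(z)\|\le2N^{0.02}|\operatorname{tr}\operatorname{Im}J(z)|=o(N^{-2/3}).$$
So $(\omega\Omega)^{-1}-J(x)$ is negative definite. Compute the inertia of
$$\begin{pmatrix}x-\omega W&Z\\Z^\top&(\omega\Omega)^{-1}\end{pmatrix}$$
from each of its two Schur complements. This shows that $\omega A$ has exactly $K$ more eigenvalues above $x$ than $\omega W$ has. By (R1), such points $x$ exist within $N^{-0.005}$ on both sides of $2N^{2/3}+\nu_b$. ∎

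**Lemma 6.** *Let $\gamma=\omega(\lambda_k-\lambda_{k+1})$. There are $\rho\in(0,1)$ and $c>0$ such that, for every small fixed $s$ and large $N$, with probability at least $cs^2$,*
$$s/4\le\gamma\le s/2,\qquad\omega(\lambda_{k-1}-\lambda_k)\ge3\rho,\qquad\rho^2\sum_{b\ge k+2}(\omega\lambda_k-\omega\lambda_b)^{-2}\le0.03 .$$

*Proof.* We first show that, for fixed $\eta\ge1$,
$$\limsup_N\mathbb E\sum_b(\nu_b^2+\eta^2)^{-1}\le C\eta^{-1/2}. \tag{6}$$
Let $\tilde z=2+\mathrm i\eta N^{-2/3}$, $\mathsf G=(\tilde z-\widetilde W)^{-1}$ and $\Phi=1-\tilde z\mathsf m+\mathsf m^2$. By (R2) and the Ward identity,
$$\mathsf G_{ij}-\mathbf 1_{i=j}\prec N^{-1/3},\qquad\Phi\prec N^{-2/3},\qquad\partial_{ij}^t\Phi\prec N^{-1}\quad(t=1,2,3),$$
where $\partial_{ij}$ differentiates in $\widetilde W_{ij}$. These bounds persist when one entry changes by $O(N^{-1/2})$.

Apply the cumulant expansion to
$$\mathbb E(\tilde z\mathsf m-1)\bar\Phi=N^{-1}\sum_{i,j}\mathbb E\,\widetilde W_{ij}\mathsf G_{ij}\bar\Phi .$$
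For $i\neq j$, each term of $\partial_{ij}^2\mathsf G_{ij}$ contains an off-diagonal entry. So the third cumulants contribute $O(N^{-3/2+\epsilon})$, and the remainder contributes $O(N^{-5/3+\epsilon})$. Among the variance terms, (R3) gives $N^{-1}\sum s_{ij}\mathsf G_{ii}\mathsf G_{jj}-\mathsf m^2\prec N^{-1}$. The remaining variance terms are bounded by
$$CN^{-2}\|\mathsf G\|_F^2|\Phi|+CN^{-3}|2\mathsf m-\tilde z|\,\|\mathsf G\|_F\|\mathsf G^2\|_F .$$

Put $Y=N^{1/3}(\mathsf m-\tilde z/2)$ and $\Phi'=N^{2/3}\Phi=Y^2+O(\eta)$. We have $\|\mathsf G\|_F^2\le N^{4/3}|Y|/\eta$ and $\|\mathsf G\|\le N^{2/3}/\eta$. Therefore
$$\mathbb E|\Phi'|^2\le C\,\mathbb E\big[|\Phi'||Y|/\eta+|Y|^2/\eta^2\big]+o(1).$$
Together with $|Y|^2\le|\Phi'|+C\eta$, this gives $\mathbb E|\Phi'|^2\le C$ and $\mathbb E|Y|\le C\sqrt\eta$. The sum in (6) is at most $|Y|/\eta$, so (6) follows. In particular, $\sum_b(1+a_b^2)^{-1}<\infty$ almost surely.

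Let $j=k-K$, $h=a_j-a_{j+1}$ and $\bar a=(a_j+a_{j+1})/2$. Choose $h_0$, and then $\rho$, so that with probability $p_0>0$,
$$h_0<h<1.5h_0,\qquad a_{j-1}-\bar a>4\rho,\qquad\rho^2\sum_{b\ge j+2}(\bar a-a_b)^{-2}<0.01 .$$
The middle condition is omitted if $j=1$. For each $L$, the GOE satisfies these conditions, with the sum stopped at $L$, with probability at least $p_0-o(1)$.

In the GOE, condition on the midpoint $\bar\nu$ of the pair and on all other eigenvalues. The gap then has density proportional to
$$h\,e^{-c_Nh^2}\prod_{b\ne j,j+1}\big((\bar\nu-\nu_b)^2-h^2/4\big),\qquad c_N>0 .$$
This is $h$ times a decreasing function. Shrinking $h$ by the factor $0.3s/h_0$ therefore retains at least the fraction $(0.3s/h_0)^2$ of the probability. So the same conditions with $0.3s<h<0.45s$ have probability at least $cs^2$, with $c$ independent of $L$.

By (R4), this transfers to $W$ after an arbitrarily small relaxation of the inequalities. By (6) and $a_L\to-\infty$, we can choose $L=L(s)$ so that the omitted tail exceeds $0.01$ with probability at most $cs^2/2$. Lemma 5(d) and the upper bound in (5) transfer the conclusion to $A$. ∎

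### B. Proof of Lemma 1

On $\mathcal D$, the matrix $\omega A$ is within $2\omega\varepsilon$ of the direct sum of its two compressions. The numbers $\theta$ and $\mu_1$ lie between $\mu_2+\rho$ and $\theta_{k-1}-\rho$. Weyl's inequality and the Davis–Kahan theorem give (a). They also show that $|g|=(1+o(1))\gamma$ on $\mathcal D_\iota$, and that $\mathcal X+\mathbb Ru$ is within $\varepsilon N^4$ of $\operatorname{span}(v_1,\dots,v_\ell)$.

Fix $A$ such that $\omega|\lambda_a-\lambda_b|\ge N^{-3}/2$ for all $a\in I_\iota$, $b\notin I_\iota$. Let $\mathcal N_\iota$ be the set of $X$ that satisfy condition 1 and $\|P_{\mathcal X}-\mathcal H_\iota\|_F\le\varepsilon N^4$. Write the span of $X$ as the span of the vectors $v_a+\sum_{b\notin I_\iota}\Xi_{ba}v_b$, $a\in I_\iota$. For $\|\Xi\|_F\le C\varepsilon N^4$, the volume element is $(1+o(1))\,d\Xi$, and
$$\|(I-P_{\mathcal X})AP_{\mathcal X}\|_F=\Big(\sum_{a,b}(\lambda_a-\lambda_b)^2\Xi_{ba}^2\Big)^{1/2}+O(\varepsilon^2N^{10}).$$
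The error includes the rounding of $X$. Hence $\mathcal N_\iota$ has probability
$$(1+o(1))\,\mathsf v\Big/\prod_{a\in I_\iota,\,b\notin I_\iota}\omega|\lambda_a-\lambda_b| .$$
On $\mathcal N_\iota\cap\mathcal D$, this product equals $(1+o(1))\gamma w$. So, given $A$, the $\pi$-mass of $\mathcal D_\iota$ is at most $(1+o(1))/\gamma$. This proves (b).

For (c), let $s\le\rho/10$, and let $A$ satisfy (R1) and the event of Lemma 6. Every $X\in\mathcal N_0$ then gives a state in the required set. These states have conditional mass $(1+o(1))/\gamma\ge1/s$. Multiplying by $cs^2$ proves (c). ∎

### C. Proof of Lemma 2

Let $y^\perp$ denote the projection of $y$ onto $\mathcal Z^\perp$. Put $D_*=\sqrt N/\varepsilon$ and
$$\operatorname{lcd}(\mathcal V)=\inf\big\{\|y\|:\ y\in\mathcal V,\ \|y^\perp\|\ge N^{0.45},\ \operatorname{dist}(y,\mathbb Z^N)\le N^{0.4}\big\}.$$

*1) A small ball bound.* Let $\mathcal V$ be a fixed flat subspace, and let $1\le D\le\min\{\operatorname{lcd}(\mathcal V),D_*\}$. Let $F=(f_1,\dots,f_\ell)$ be a basis with $\|F^\top F-I\|\le1/2$. We claim that, for $r_a\ge\sqrt N/D$,
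$$\Pr\big(\operatorname{dist}(Af_a,\mathcal V)\le r_a\text{ for all }a\big)\le e^{CN}\prod_a(r_a/\sqrt N)^N. \tag{7}$$

We can order the nodes so that, for all $i\ge\sqrt N$,
$$\sum_{j\le i}y_j^2\ge\frac i{2N}\|y\|^2\qquad(y\in\mathcal V+\mathcal Z), \tag{8}$$
$$\sum_{j\le i}\operatorname{dist}(y_j,\mathbb Z)^2\ge cN^{0.3}\qquad(y\in\mathcal V,\ \|y\|<D,\ \|y^\perp\|\ge N^{0.45}). \tag{9}$$
Indeed, take a random order. Apply Hoeffding's inequality for sampling without replacement to the Gram matrix of an orthonormal basis of $\mathcal V+\mathcal Z$. It bounds the failure probability of (8) by $C\exp(-ciN^{-0.04})$. For a fixed $y$, Chernoff's inequality bounds that of (9) by $\exp(-cN^{0.3})$. A $1$-net of the relevant vectors $y$ has only $e^{C\tau}$ points.

Let $\phi_i=\sum_{j\le i}A_{ij}F_{j\cdot}\in\mathbb R^\ell$. By Esseen's inequality, $\phi_i$ falls in any given cube of side $1/D$ with probability at most
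$$CD^{-\ell}\int_{y\in\mathcal V,\ \|y\|<D}\exp\Big(-c\sum_{j\le i}\operatorname{dist}(y_j,\mathbb Z)^2\Big)dy .$$
By (9), the part with $\|y^\perp\|\ge N^{0.45}$ contributes $o(1)$ to the integral.

On the rest, flatness gives $\|y^\perp\|_\infty\le1/4$. Let $\bar y\in\mathcal Z\cap\mathbb Z^N$ be nearest to $y-y^\perp$. Then $\operatorname{dist}(y_j,\mathbb Z)\ge|y_j-\bar y_j|/3$. By (8), this part of the integral is at most
$$\sum_{\bar y}\int_{\mathcal V}e^{-c(i/N)\|y-\bar y\|^2}dy\le C(N/i)^{\ell/2}\sum_{\bar y}e^{-c(i/N)\operatorname{dist}(\bar y,\mathcal V)^2}\le C(N/i)^\ell .$$
The last step uses $\operatorname{dist}(\bar y,\mathcal V)\ge\|\bar y\|/(C_0\sqrt N)$.

Expose $(A_{ij})_{j\le i}$ in the order $i=N,N-1,\dots$. Row $i$ of $AF$ is $\phi_i$ plus a vector that is already exposed. So $AF$ falls in a given cube of side $1/D$ with probability at most
$$\prod_{i\ge\sqrt N}C(N/i)^\ell D^{-\ell}\le e^{CN}D^{-\ell N}.$$
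Since $\|Af_a\|\le2N$, the event in (7) is covered by $(CND)^{\ell^2}\prod_a(Cr_aD/\sqrt N)^N$ such cubes. This proves (7).

*2) Invariant subspaces have no arithmetic structure.* We claim that, except with negligible probability, every flat $\mathcal V$ with $\|(I-P_{\mathcal V})AP_{\mathcal V}\|\le\varepsilon$ has $\operatorname{lcd}(\mathcal V)\ge D_*$.

Represent a flat subspace by $f_a=P_{\mathcal V}z_a$ for $a\le K$, and an orthonormal basis $f_{K+1},\dots,f_\ell$ of $\mathcal V\cap\mathcal Z^\perp$. Its *coordinates* are the vectors $\sqrt N(f_a-z_a)$ for $a\le K$, and $f_a$ for $a>K$. They have bounded norms. Measure distance by the largest distance between corresponding coordinates. Let $\mathsf g$ be the law under which the coordinates are independent $\mathcal N(0,I/N)$ vectors.

For dyadic $D\le D_*$, choose a maximal $1/D$-separated family of representations with $D\le\operatorname{lcd}<2D$. The open balls of radius $1/(2D)$ around its members are disjoint, and each has $\mathsf g$-measure at least $(c/D)^{\ell N}$.

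Round the coefficients of a vector that witnesses $\operatorname{lcd}<2D$. This shows that every frame $F'$ in these balls admits $x=(x',x'')\in\mathbb Z^K\times\mathbb Z^{\ell-K}$ with
$$\|x\|\le CD,\qquad\|x'\|/\sqrt N+\|x''\|\ge cN^{0.45},\qquad\operatorname{dist}(F'x,\mathbb Z^N)\le2N^{0.4}.$$
For fixed $x$, the entries of $F'x$ are independent Gaussians under $\mathsf g$, with standard deviation at least $cN^{-0.05}$. At least half of them must be within $3N^{-0.1}$ of an integer. This has probability at most $2^N(CN^{-0.05})^{N/2}$. Hence the family has at most $e^{CN}D^{\ell N}N^{-N/40}$ members.

Suppose that $\|W\|\le C\sqrt N$ and that $F$ represents a counterexample at scale $D$. Then $AF=F\Lambda+O(\varepsilon)$. Here $|\Lambda_{ba}|\le CN$ if $a,b\le K$, and $|\Lambda_{ba}|\le C\sqrt N$ otherwise, because $A=W$ on $\mathcal Z^\perp$. The nearest member $F'$ of the family therefore satisfies
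$$\operatorname{dist}(Af'_a,\operatorname{span}F')\le C\sqrt N/D\quad\text{for all }a.$$
By (7) and a union bound, this has probability at most $e^{CN}N^{-N/40}$. Summing over the $O(\tau)$ scales proves the claim.

*3) Few vectors are insensitive to switchings.* We claim that for every $C_1$ there is $\alpha\in(0,1)$ such that, for every $X$ and for $y\sim\mathcal N(0,I/N)$,
$$\Pr\big(\|y\|\le2,\ q_X(yy^\top)\le16\alpha\big)\le e^{-C_1N}. \tag{10}$$

Consider one block, with pattern $B$, signature $\Sigma$ and partner $B'$. Given $B$, the partner is uniform on the signature class if that class has odd size. If the size is even, it is uniform on the other members. In both cases,
$$\mathbb E\langle B'-B,Y\rangle^2\ge2\,\mathbb E\operatorname{Var}(\langle B,Y\rangle\mid\Sigma)=2\kappa_0\|Y\|_F^2-2\langle Y,\mathcal KY\rangle,$$
where $\kappa_0=(p+r)(1-p-r)$ and $\mathcal K$ is the covariance of $\mathbb E[B\mid\Sigma]$. Pinsker's inequality and the independence of the entries $B_e$ give
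$$2\operatorname{tr}\mathcal K\le\sum_eI(B_e;\Sigma)\le H(\Sigma)\le Cm\tau=o(m^2).$$
So only $o(m^2)$ eigenvalues of $\mathcal K$ exceed $\kappa_0/2$. Summing over blocks gives
$$q_X(yy^\top)\ge\kappa_0\|\Pi(y_{V_1}\otimes y_{V_2})\|^2,$$
where $\Pi$ is a projector on $\mathbb R^n\otimes\mathbb R^n$ of rank at least $n^2/2$.

A quadratic form in at most $N$ variables, with eigenvalues in $[0,4]$ and trace at least $aN$, has at least $aN/8$ eigenvalues above $a/2$. Its value at an $\mathcal N(0,I/N)$ vector is therefore at most $b$ with probability at most $(Cb/a^2)^{aN/16}$.

Apply this first to $n^{-1}\sum_j\|\Pi(e_j\otimes y_{V_2})\|^2$, which has trace at least $n/2$. It exceeds a small constant $\alpha_1$, except with probability $e^{-2C_1N}$. Given such a $y_{V_2}$ of norm at most $2$, the form $\|\Pi(\,\cdot\otimes y_{V_2})\|^2$ has trace at least $\alpha_1n$. A second application gives (10).

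*4) Conclusion.* By Lemma 1(b), an event concerning $A$ has $\pi$-mass in $\mathcal D_0\cup\mathcal D_1$ at most $4N^3$ times its probability. We may therefore assume (R1), Lemma 5(a)–(c) and step 2.

Since $Au\in\mathcal X+\mathbb Ru$, this subspace is flat and has $\operatorname{lcd}\ge D_*$. Also, $\operatorname{dist}(z_a,\mathcal X)\le C/\sqrt N$ for all $a$, and $R(z_*)=(I-\mathcal H_\iota)G_A(z_*)+O(\varepsilon N^4)$. Lemma 5 then shows that the first two terms of $\beta$ are at most one.

Next consider (3). Under $\mathsf P$, given $X$ and $Y\in\mathcal Y$, the variables $(\operatorname{tr}E_iY)^2$ are independent and bounded by $4m^{52}/N^2$. Their means sum to at most $2$. Bernstein's inequality bounds the probability of a deviation $N^{-0.1}/2$ by $\exp(-N^{1.5})$. The set $\mathcal Y$ has an $N^{-2}$-net of size $N^{CNT^2}\le\exp(N^{1.2})$.

The volume formulas for spheres give $\mathsf v\ge(c\omega\varepsilon)^{k(N-k)}$. On the states under consideration, it follows that
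$$w/\mathsf v\le e^{CN}N^{KN/2}(\sqrt N/\varepsilon)^{kN}\le e^{CN\tau}. \tag{11}$$
Hence (3) fails only on negligible $\pi$-mass. Since $uu^\top\in\mathcal Y$, it remains to bound the mass of the states with $q_X(uu^\top)\le2\alpha$.

Fix $X$. Consider the unit vectors $u'\perp\mathcal X$ such that $q_X(u'u'^\top)\le2\alpha$ and $\mathcal X+\mathbb Ru'$ is flat with $\operatorname{lcd}\ge D_*$. Take a maximal $\sqrt\alpha$-separated set of them. The balls of radius $\sqrt\alpha/2$ around its members lie in the event in (10). So it has at most $(C/\sqrt\alpha)^Ne^{-C_1N}$ members.

For the member $u'$ nearest to $u$, write
$$Au'=Au+W(u'-u)+Z\Omega Z^\top(u'-u).$$
Each term is within $C\sqrt{\alpha N}$ of $\mathcal X+\mathbb Ru'$. Apply (7) to an orthonormal basis of $\mathcal X$, with radii $\varepsilon$, together with $u'$. Given $X$, the states in question have $\mathsf P$-probability at most
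$$e^{(C-C_1)N}(\varepsilon/\sqrt N)^{kN},$$
where $C$ does not depend on $\alpha$.

By rotation invariance, the probability that $\operatorname{dist}(z_a,\mathcal X)\le C/\sqrt N$ for all $a$ is at most $e^{CN}N^{-KN/2}$. Multiplying these two bounds by the first bound in (11) gives $\pi$-mass at most $e^{(C-C_1)N}$. Choose $C_1>C$. ∎

### D. Proof of Lemma 3

Let $\mathcal C$ consist of the circle $|z-\theta|=\rho$ and the points $\theta_1,\dots,\theta_{k-1}$. For $z\in\mathcal C$ we have $|z-\mu_b|\ge c(1+|\theta-\mu_b|)$. Hence, with $R=R(z)$,
$$\|R\|_F\le C,\qquad\|Re_j\|\le CT\|R(z_*)e_j\|\le CT/\sqrt N,\qquad|R_{jl}|\le CTN^{-2/3}. \tag{12}$$
For $|z-z_*|\le2T$, the last bound follows from $R-R(z_*)=(z_*-z)RR(z_*)$. For $z=\theta_a$ with $a\le K$, it follows from $\|R\|\le2/N$.

*1) One or two switchings.* Let $E$ be $E_i$ or $E_i+E_j$. It is supported on a set $U$ of at most $4m$ nodes, so $\omega\|R_{UU}\|_F\|E\|_F\le C\delta$. By (2), the compression to $\mathcal X^\perp$ changes by exactly $\omega E$. The series
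$$L_E(z)=\log\det(I-\omega RE)=-\sum_{t\ge1}t^{-1}\operatorname{tr}(\omega RE)^t$$
converges and is $O(\delta)$. The same holds along the segment from $0$ to $E$, so no eigenvalue crosses $\mathcal C$.

With primes denoting new values, $\exp L_E(z)=\prod_b(z-\mu'_b)/(z-\mu_b)$. In the Laurent expansion of $L_E$ on the circle:

- the coefficient of $(z-\theta)^{-1}$ is $g'-g$;
- the constant coefficient is the change in $\sum_{b\ge2}\log(\theta-\mu_b)$;
- the coefficient of $(z-\theta)^2$ is $-(\Theta'-\Theta)/2$.

The rest of the change in $\log w$ is $\sum_{a<k}L_E(\theta_a)$. All three changes are thus $O(\delta)$, and the new state lies in $\mathcal D$.

Next, $R'-R=R_{\cdot U}JR_{U\cdot}$ with $\|J\|\le C\omega m$, both on $\mathcal C$ and at $z_*$. So the first two terms of $\beta$ change by a factor $1+O(\delta)$. Integrating over the circle gives $\|u'u'^\top-uu^\top\|_F\le C\omega m^2T^2/N$, so $\sqrt\Gamma$ changes by $o(1)$. Since $\Gamma\ge\alpha/8$, this proves (a).

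*2) Leading terms.* Let $\Pi$ project onto the eigenvectors with $|\mu_b-\theta|\le T$. Then
$$\Pi_{jj}\le2T^2\|R(z_*)e_j\|^2\le T^2/N,\qquad\|R(I-\Pi)\|_F\le C\|R(z_*)\|_F\le Cm^{-2}.$$
By the first bound and (3), $\|\mathcal E(\Pi Y\Pi)\|\le C\|Y\|_F$ for every complex $Y$. To see this, symmetrize $Y$ and separate its real and imaginary parts. Since $\|\mathcal E\|\le2m$, we get $\|\mathcal E(R)\|\le C$.

The matrix $(\operatorname{tr}RE_iRE_j)_{i,j}$ equals $\mathcal E(R\otimes R)\mathcal E^\top$. The part $R\Pi\otimes R\Pi$ contributes Frobenius norm at most $C\|R\|_F^2$. The rest contributes at most $Cm^2\|R\|_F\|R(I-\Pi)\|_F$. Therefore
$$\sum_i|\operatorname{tr}RE_i|^2\le C,\qquad\sum_{i,j}|\operatorname{tr}RE_iRE_j|^2\le C. \tag{13}$$

*3) Remainders.* We have $L_{E_i}=-\omega\operatorname{tr}RE_i+O(\delta^2)$. The remainder has $\ell_2$ norm over $i$ at most $C(N/m)\delta^2=Cm^{27}=o(\omega)$.

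Let $U_i$ be the node set of block $i$. A cyclic word containing both $E_i$ and $E_j$ passes between $U_i$ and $U_j$ at least twice. Hence
$$L_{E_i+E_j}-L_{E_i}-L_{E_j}=-\omega^2\operatorname{tr}RE_iRE_j+O\big(\delta\omega^2m^2\|R_{U_iU_j}\|_F^2\big).$$
Each node lies in at most $N/m$ blocks, so (12) gives $\sum_{i,j}\|R_{U_iU_j}\|_F^4\le CT^2N^{2/3}$. This remainder thus has $\ell_2$ norm at most $C\omega^2m^{28}N^{-1/6}=o(\omega^2)$.

Now (13) and the Laurent coefficients give the two upper bounds in (b). The residue of $R$ inside the circle is $uu^\top$, so
$$\Big(\sum_i(\Delta_ig)^2\Big)^{1/2}=\omega\sqrt\Gamma+o(\omega)\ge c\omega .$$

*4) Very small gaps.* Suppose that $\xi\in\mathcal G_{0.2}$ has $|g|<N^{-3}$. By (b), $|\Delta_ig|\ge1/N$ for some $i$. Then $\xi^i\in\mathcal D_0\cup\mathcal D_1$, and neither $w$ nor $\beta$ drops by more than a factor two.

There are at most $N^2/m^2$ switchings, and each preserves $\mathsf P$. The last two assertions now follow from $\pi(\mathcal D_0\cup\mathcal D_1)\le4N^3$ and Lemma 2. ∎

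### E. Proof of Lemma 4

Let $\chi_0$ equal $1$ on $[0,t]$, vanish beyond $t'$, and be linear in between. Put $\chi=\chi_0(\Upsilon)\mathbf 1_{\mathcal G_{0.2}}$ and
$$b_i=\chi(\xi)\chi(\xi^i)\sqrt{w(\xi^i)/w(\xi)},\qquad\mathcal S=\omega^{-2}\sum_ib_i\Delta_ig .$$
The bounds on $b_i$ follow from Lemma 3(a). The function $wb_i\Delta_ig$ changes sign under the $i$th switching. Since $\mathsf P$ is invariant, the identity in (4) follows.

Put $a_i=\omega^{-2}\chi(\xi)\chi(\xi^i)\Delta_ig$. Then
$$\int\mathcal S^2d\pi=\mathsf v^{-1}\sum_{i,j}\int a_ia_j\sqrt{w(\xi^i)w(\xi^j)}\,d\mathsf P .$$
The diagonal terms contribute at most $C\omega^{-2}\pi(\mathcal G_{t'})$.

For $i\ne j$, sum the integrand over $\xi,\xi^i,\xi^j,\xi^{ij}$. The sum vanishes unless one of these states lies in $\mathcal G_{t'}$, and we take that state as $\xi$. Write $a_i'=a_i(\xi^j)$, $a_j'=a_j(\xi^i)$, and
$$w_+=\sqrt{w(\xi^i)w(\xi^j)},\qquad w_-=\sqrt{w(\xi)w(\xi^{ij})}.$$
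The sum of the four terms is exactly
$$\frac{w_++w_-}2(a_i-a_i')(a_j-a_j')+\frac{w_+-w_-}2(a_i+a_i')(a_j+a_j'). \tag{14}$$

If $\beta(\xi)\le4$, then $\chi=\chi_0(\Upsilon)$ at all four states. Therefore
$$\omega^2|a_i-a_i'|\le C\,\frac{d_id_j+d_{ij}}{t'-t},\qquad\omega^2|a_i+a_i'|\le2d_i+d_{ij},\qquad|w_+-w_-|\le Cw\,d_{ij},$$
and likewise with $i,j$ exchanged. So (14) is at most $Cw\,\omega^{-4}(t'-t)^{-2}(d_i^2d_j^2+d_{ij}^2)$ in absolute value. By Lemma 3(b), its sum over $i\ne j$ is at most $Cw(t'-t)^{-2}$.

If $\beta(\xi)>4$, that sum is at most $N^4w$, and these states have negligible mass. This proves (4). ∎

### F. Proof of Theorem 1

*1) The total mass is bounded.* By Lemma 1(b) and Lemma 3,
$$\int_{\mathcal G_{0.2}}g^2\,d\pi\le2\rho+N^{-6}N^5\le C .$$
Apply (4) with $f=g$, and use Lemma 3(b) and the Cauchy–Schwarz inequality. This gives
$$\pi(\mathcal G_t)+1\le\frac C{t'-t}\big(\pi(\mathcal G_{t'})+1\big)^{1/2}.$$
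Iterate along $t_j=0.2-0.05\cdot2^{-j}$ for $J=\lceil\log_2\log N\rceil$ steps. Then
$$\pi(\mathcal G_{0.15})\le\prod_{j<J}(C2^j)^{2^{-j}}\cdot(2N^5)^{2^{-J}}\le C .$$

*2) Small gaps have small mass.* Fix $s>0$. Apply (4) with $(t,t')=(0.1,0.15)$, and with $f$ equal to $g/(2s)$ clipped to $[-1,1]$. Every product $\Delta_if\,\Delta_ig$ is nonnegative, and it equals $(\Delta_ig)^2/(2s)$ when $|g|\le s$. The left side of the identity is bounded by step 1. Hence
$$\pi(\mathcal G_{0.1}\cap\{|g|\le s\})\le Cs+o(1). \tag{15}$$

*3) The detector is invariant.* Fix a detector with oracle access. Let $\psi(\xi)$ be its probability of declaring $\mathcal T_0$ when the filter is replaced by $P_{\mathcal X}$ and the passband frequencies by $\theta_a/\omega$. The revealed degrees are determined by $AZ$. By (2), $\Delta_i\psi=0$ for every $i$.

On $\mathcal D_\iota$, compare these artificial data with the true data given $A$ and $\mathcal T_\iota$. Conditioning on the excitations and using Lemma 1(a), their Kullback–Leibler divergence is at most
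$$C\varepsilon^2N^8\big(M/\sigma^2+1/\varepsilon\big)\le C\varepsilon N^8=o(1).$$
Pinsker's inequality and Lemma 1(b) give
$$\int_{\mathcal D_0}|g|(1-\psi)\,d\pi\le2\,\mathsf{err}_0+o(1),\qquad\int_{\mathcal D_1}|g|\psi\,d\pi\le2\,\mathsf{err}_1+o(1). \tag{16}$$

*4) The detector cannot jump at the crossing.* Apply (4) with $(t,t')=(0.05,0.1)$ and
$$f=\psi\cdot(1-|g|/s)_+ .$$
By (15) and step 1, the left side of the identity is at most $C\sqrt s+o(1)$. By Lemma 3, the integrand on the right side, including its prefactor, satisfies three bounds:

- it is nonnegative when $g\ge s^2$;
- it is at least $c\psi/s$ when $s/5\le g\le3s/5$, $\Upsilon\le0.04$ and $\beta\le1$;
- it is at least $-C\psi/s$ on $\mathcal G_{0.1}$, and it vanishes elsewhere.

By Lemma 1(c), Lemma 2 and (16), the integral of $\psi$ over the second set is at least $cs-C\,\mathsf{err}_0/s-o(1)$. By (15) and (16), its integral over $\mathcal G_{0.1}\cap\{g<s^2\}$ is at most $Cs^2+2\,\mathsf{err}_1/s^2+o(1)$. Altogether,
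$$C\sqrt s\ \ge\ c-Cs-\frac{C(\mathsf{err}_0+\mathsf{err}_1)}{s^3}-o(1).$$
The constants do not depend on $s$, and all bounds are uniform over detectors. Fix $s$ so small that $C\sqrt s+Cs\le c/2$. Then $\mathsf{err}_0+\mathsf{err}_1\ge c_\star:=cs^3/(4C)$ for all large $N$. ∎

### G. Proof of Proposition 1

Fix a small constant $t>0$, and let $\widehat C$ be the sample covariance. The standard Gaussian covariance bound gives $\|\widehat C-\sigma^2I-\mathcal H_\iota\|\le t$ with probability $1-o(1)$.

Search over all balanced partitions into $K$ clusters. Declare $\mathcal T_0$ if one of them has a normalized indicator matrix $Z'$ with $\|\widehat C-\sigma^2I-Z'Z'^\top\|\le2t$. This succeeds under $\mathcal T_0$, since $\|\mathcal H_0-ZZ^\top\|=o(1)$.

Under $\mathcal T_1$, an error puts $v_{K+1}$ within $Ct$ of a unit vector $x$ that is constant on the clusters of a balanced partition. We may take $x$ from a net of size $K^N(C/t)^K$. By Lemma 5(b), (5) and (R1),
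$$\|(W-2\sqrt{\kappa N}\,I)x\|\le Ct\sqrt N. \tag{17}$$

Each such $x$ has $\lfloor N/(2K)\rfloor$ equal entries of magnitude at least $N^{-1/2}$. Condition on all edges except those between these nodes and $\lfloor N/2\rfloor$ other nodes. The corresponding $\lfloor N/2\rfloor$ coordinates in (17) are then independent. By the Berry–Esseen theorem, each is $O(t)$ with probability at most $Ct$.

At least half of them must be $O(t)$ for (17) to hold. So (17) has probability at most $2^N(Ct)^{N/5}$. For small $t$, a union bound over the net completes the proof. ∎
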